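# Optimal Rollout Complexity of Global Open Loop Design for Unknown Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many simulations are needed to find a globally optimal open loop control for an unknown nonlinear system, when each simulation reports only its total cost. This is the first stage of decoupled data based control (D2C), whose guarantee presumes a global optimum. With $m$ inputs and $T$ steps there are $mT$ unknowns, and minimizing a general $C^k$ function of that many variables to accuracy $\delta$ takes on the order of $\delta^{-mT/k}$ evaluations.

We show that for a task of fixed duration, on every sufficiently fine time grid, the answer is $\Theta(\delta^{-n/k}+\delta^{-1/2})$, where $n\ge2$ is the state dimension. The optimal algorithm never sees a state and is not told $n$. For $k\le 2n$, observing the states and knowing the dynamics would not improve this rate. The states matter instead when the control weight $\rho$ is small. At fixed accuracy, the number of rollouts is $\exp(\Theta(\rho^{-1/2}))$ without them and polynomial in $1/\rho$ with them.

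## I. INTRODUCTION

Dynamic programming for a nonlinear system becomes intractable as the state dimension grows. The D2C method of Wang, Parunandi, Yu, Kalathil and Chakravorty [1] avoids it by optimizing an open loop control sequence on a noiseless simulator, and then adding linear feedback. The open loop stage perturbs the sequence, records the total cost of each rollout, and descends an estimated gradient.

The near optimality proof in [1] needs a *global* minimizer from this stage, while gradient descent may stop at a local one, as the authors note. Global search appears harder than the problem it replaces: their six-link swimmer has 16 states but up to 7500 control variables. This raises a question. *Which dimension governs the global open loop search, when only rollout costs are used?*

In this work, we show that it is the dimension of the unobserved state. Every near optimal control approximately satisfies the Pontryagin equations, whose solutions form an $n$-parameter family. A search that discards poor candidates concentrates on this family without ever identifying the equations.

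**Related works:** Local methods reach approximate stationary points, using either costs [2] or state measurements [3].

Global minimization of a $C^k$ function of $d$ variables has complexity $\Theta(\delta^{-d/k})$ [4]. Global black box methods have been applied to the $mT$ control variables [5], and sampling based controllers can need a number of samples exponential in the planning horizon [6]. Houska and Chachuat [7] give global bounds independent of the number of variables, using a search space whose dimension grows as $\delta$ decreases. With a known model, Akian, Gaubert and Liu [8] refine state grids near optimal trajectories, and bound the work under a strong concavity assumption. One can also search directly over the initial costate [9]. Neither of these last two methods is available from total costs alone.

Our proofs borrow finite dimensional reduction [10], the analysis of branch and bound through the size of near optimal sets [11], and multilevel approximation [12]. The lower bounds adapt hidden bumps [4], Gaussian priors [13] and combination locks [14].

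**Our Contributions:** Let $N$ be the number of rollouts needed for accuracy $\delta$ with control weight $\rho$. For small $\delta,\rho$ and all $T\ge C(\delta^{-1/2}+\rho^{-1/2})$, we prove

$$
c\left(\delta^{-n/k}+\delta^{-1/2}+e^{c/\sqrt\rho}\right)\;\le\;N\;\le\;e^{C/\sqrt\rho}\left(\delta^{-n/k}+\delta^{-1/2}\right).\tag{1}
$$

The constants do not depend on $T$. Thus: 1) for fixed $\rho$, we determine $N$ up to a constant factor, with no convexity, controllability or uniqueness assumption; 2) for fixed $\delta$, we determine $\log N$ up to a constant factor; and 3) we show that state measurements remove the exponential dependence on $\rho^{-1/2}$. To our knowledge, this is the first sharp global rate for the problem.

Section II defines the model, and Section III bounds the size of the near optimal set. Section IV gives the algorithm. Section V proves the lower bounds.

## II. PROBLEM FORMULATION

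We use control affine dynamics and a quadratic control cost, as in [1], with the time step $h=1/T$ made explicit:

$$
x_{t+1}=x_t+h\big(f_t(x_t)+B_tu_t\big),\qquad t=0,\dots,T-1,
$$

$$
J(u)=h\sum_{t=0}^{T-1}\Big(l_t(x_t)+\frac\rho2|u_t|^2\Big)+g(x_T),\qquad J^*=\min_uJ(u).
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_0$ is fixed, and $0<\rho\le1$. A known positive definite control weight can be brought to this form by a linear change of input.

Fix integers $n\ge2$, $m\ge1$, $k\ge2$ and a number $L\ge1$. A task is *admissible* if:

- $f_t,l_t,g$ are $C^k$, and their derivatives of orders $1,\dots,k$ have operator norm at most $L$;
- $|B_t|\le L$ and $|B_{t+1}-B_t|\le Lh$.

The duration is normalized to one, so a longer task has a larger $L$.

A *rollout* takes a sequence $u$ and returns the exact number $J(u)$. An algorithm knows $m,k,L,\rho,T,\delta$, and may choose its rollouts adaptively and at random. Let $N$ be the least budget with which some algorithm returns $\hat u$ satisfying $J(\hat u)\le J^*+\delta$, with probability at least $2/3$, on every admissible task. Only rollouts are counted.

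Throughout, $c,C>0$ depend only on $n,m,k,L$ and may change from line to line.

## III. A DIMENSION REDUCTION PRINCIPLE

### A. Derivatives of the Rollout Cost

Let $\langle u,v\rangle=h\sum_tu_t'v_t$, with norm $\|\cdot\|$, and let $\|u\|_\infty=\max_t|u_t|$. Define

$$
z_t(u)=h\sum_{s<t}u_s,\qquad \|u\|_*=\max_{t\le T}|z_t(u)|,\qquad 
\|q\|_{\rm Lip}=\|q\|_\infty+\max_{t<T-1}\frac{|q_{t+1}-q_t|}{h}.
$$

Then $\|u\|_*\le\|u\|\le\|u\|_\infty$. With $q_T=0$, summation by parts gives $\langle q,v\rangle=\sum_{t=1}^T(q_{t-1}-q_t)'z_t(v)$. Hence the dual norm of $\|\cdot\|_*$ is

$$
{\rm TV}(q)=\sum_{t=1}^T|q_t-q_{t-1}|\le\|q\|_{\rm Lip}.\tag{2}
$$

Write $J(u)=\frac\rho2\|u\|^2+F(u)$. The gradient $G=\nabla F$ is $G(u)_t=B_t'p_{t+1}$, where

$$
p_T=\nabla g(x_T),\qquad p_t=p_{t+1}+h\big(Df_t(x_t)'p_{t+1}+\nabla l_t(x_t)\big).\tag{3}
$$

*All derivatives with respect to controls are measured as multilinear maps, with the norm $\|\cdot\|_*$ on each argument.*

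**Lemma 1.** There is $\Lambda\ge L^2$, depending only on $k,L$, such that for every $u$,

$$
|p_t|\le\Lambda,\qquad \|D^iG(u)\|_{\rm Lip}\le\Lambda\quad(0\le i<k),\qquad |D^iF(u)|\le\Lambda\quad(1\le i\le k).
$$

The proof is in the Appendix. In particular,

$$
J(u+v)\le J(u)+\langle\nabla J(u),v\rangle+\frac\rho2\|v\|^2+\frac\Lambda2\|v\|_*^2.\tag{4}
$$

Since $F$ is Lipschitz, $J$ is coercive and has a minimizer $u^*$. The equation $\rho u^*=-G(u^*)$ gives $\|u^*\|_{\rm Lip}\le\Lambda/\rho$.

### B. Coarse and Fine Controls

Set

$$
K=2^{k+2}k!\,\Lambda,\qquad M=\big\lceil(2^{k+1}K/\rho)^{1/2}\big\rceil,\qquad\text{so that}\quad 2^{k+1}K\le\rho M^2\le C.\tag{5}
$$

Assume $T\ge M$ until the end of Section IV. Then $hM\le1$ and $hL\le1/2$.

For $j\ge0$, let $\ell_j=2^{-j}/M$. Let $P_j$ average a sequence over each block $\{t:\lfloor th/\ell_j\rfloor=i\}$. These are nested orthogonal projections. Put $P=P_0$, and call $\Delta_j=P_{j+1}-P_j$ the $j$th *band*. Then $I-P=\sum_j\Delta_j$, a finite sum, and $\Delta_j$ has rank at most $m2^jM$. Indices in one block differ by less than $T\ell_j$, so

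$$
\|\Delta_jq\|_\infty\le\|(I-P_j)q\|_\infty\le\ell_j\|q\|_{\rm Lip},\qquad 
\|v\|_*\le\ell_j\|v\|_\infty\ \text{ if }P_jv=0.\tag{6}
$$

Let $\mathcal A$ be the range of $P$. Its blocks have endpoints $t_i=\lceil iT/M\rceil$ and lengths between $T/(2M)$ and $2T/M$. We use $(z_{t_i}(a))_{i=1}^M\in\mathbb R^{mM}$ as coordinates on $\mathcal A$. For any $u$ and any $a\in\mathcal A$,

$$
z_{t_i}(Pu)=z_{t_i}(u),\qquad \|a\|_*=\max_i|z_{t_i}(a)|,\qquad \|a\|_\infty\le4M\|a\|_*.\tag{7}
$$

Let $r_s=2^{-s}$. A *cell of depth $s$* is a closed cube of the coordinate grid of side $r_s/\sqrt m$. It has diameter $r_s$ in $\|\cdot\|_*$, and has $2^{mM}$ children of depth $s+1$.

**Lemma 2.** For $a\in\mathcal A$, the function $v\mapsto J(a+v)$ has a unique minimizer $b(a)$ on $\ker P$. It satisfies

$$
b(a)=-\rho^{-1}(I-P)G(a+b(a)).\tag{8}
$$

With $\psi(a)=J(a+b(a))$, every $v\in\ker P$ satisfies $J(a+v)\le\psi(a)+\rho\|v-b(a)\|_\infty^2$.

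*Proof.* A minimizer exists by coercivity, and (8) is its first order condition. By (6) and Lemma 1, the right side of (8) is a contraction in $b$ for $\|\cdot\|_*$, with factor $\Lambda/(\rho M^2)<1$. This proves uniqueness. The inequality follows from (4) and (6), since $\nabla J(a+b(a))$ is orthogonal to $\ker P$. ∎

### C. Counting Near Optimal Cells

Lemma 2 leaves $mM$ variables, a number that grows without bound as $\rho\to0$. We now show that only $n$ of them affect the exponent. The following lemma is proved in the Appendix.

**Lemma 3.** Let $H\ge1$. Consider a family of sequences $(\xi_0,\dots,\xi_M)$ in $\mathbb R^d$, each carrying weights $\omega_i\ge0$ with $\sum_{i<M}\omega_i\le HM$. Suppose any two members satisfy

$$
|\xi_{i+1}-\tilde\xi_{i+1}|\le H\big(|\xi_i-\tilde\xi_i|+\omega_i+\tilde\omega_i\big).
$$

Call the list of half-open unit lattice cubes containing $\xi_0,\dots,\xi_M$ an *itinerary*. If the initial points occupy at most $N_0$ cubes, there are at most $N_0\,C(H,d)^M$ itineraries.

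**Proposition 1.** Fix $H\ge1$, and let the constants depend also on $H$. At most $C^Mr_s^{-n}$ cells of depth $s$ contain $Pu$ for some $u$ with $J(u)\le J^*+Hr_s^2$.

*Proof.* Write $r=r_s$ and take such a $u$. Apply (4) to $\pm v$, where $\|v\|/M+\|v\|_*=r$. Since $J(u\pm v)\ge J^*$ and $\rho\le C/M^2$, homogeneity gives

$$
|\langle\nabla J(u),v\rangle|\le Cr\big(\|v\|/M+\|v\|_*\big)\quad\text{for all }v.
$$

The dual unit ball of a sum of two norms is the sum of their dual unit balls. By (2), we can therefore write $\nabla J(u)=\alpha+\zeta$, with $\|\alpha\|\le Cr/M$ and ${\rm TV}(\zeta)\le Cr$. Thus

$$
u_t=\rho^{-1}\big(\alpha_t+\zeta_t-B_t'p_{t+1}\big).\tag{9}
$$

With $\zeta_T=0$, define

$$
X_t=(z_t,\,x_t,\,Mp_t,\,M\zeta_t),\qquad \mu_t=hM^2|\alpha_t|+M|\zeta_{t+1}-\zeta_t|.
$$

Then $\sum_t\mu_t\le CMr$.

Take a second such control, marked by tildes, and let $R_t=|X_t-\tilde X_t|$. Subtracting the two copies of (3), and using $hL\le1/2$ and $|\tilde p_{t+1}|\le\Lambda$, gives

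$$
|(p_{t+1}-\tilde p_{t+1})-(p_t-\tilde p_t)|\le Ch\big(|p_t-\tilde p_t|+|x_t-\tilde x_t|\big)\le ChR_t.
$$

As $hM\le1$, this implies $M|p_{t+1}-\tilde p_{t+1}|\le CR_t$. Now (9) and $\rho^{-1}\le M^2$ give

$$
|u_t-\tilde u_t|\le CMR_t+M^2\big(|\alpha_t|+|\tilde\alpha_t|\big).
$$

Inserting these bounds in the recursions for $z,x,p$ yields

$$
R_{t+1}\le(1+ChM)R_t+C(\mu_t+\tilde\mu_t).
$$

Over one block, the product of the factors $1+ChM$ is at most $e^{2C}$. Hence Lemma 3 applies to

$$
\xi_i=X_{t_i}/r,\qquad \omega_i=r^{-1}\sum_{t_i\le t<t_{i+1}}\mu_t.
$$

Initially, $z_0$ and $x_0$ are fixed, $|Mp_0|/r\le\Lambda M/r$, and $|M\zeta_0|/r\le CM$. So $N_0\le(CM/r)^n(CM)^m\le C^Mr^{-n}$. Finally, by (7), an itinerary confines $Pu$ to a coordinate cube of side $r$, which meets at most $C^M$ cells. ∎

**Remark 1 (Source of the exponent).** The factor $r^{-n}$ counts the possible initial costates. All other freedom contributes a factor independent of $r$.

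## IV. COST BASED GLOBAL SEARCH ALGORITHM

The algorithm has three parts.

- On each cell, maintain a polynomial approximation of the fine control $b(a)$.
- Subdivide the cells whose centers have nearly the best cost.
- At the final depth, minimize a Taylor approximation of the cost on each cell.

Recomputing $b$ on every cell would multiply the number of cells by the number of fine coefficients. We avoid this by estimating high bands only on large cells, and letting their descendants inherit them.

### A. Local Model Identification

Let $S$ be the final depth and $\eta=r_S^k$. Put $\gamma=3/4$ if $k=2$, and $\gamma=2^{1/3}$ if $k\ge3$. The second value is simply an irrational number in $(1,4/3)$. Define the tolerances

$$
\tau_j=\eta^{\max(1,\gamma)/2}\,2^{\gamma j}.
$$

They satisfy

$$
\sum_{j\ge0}2^{-j}\min(1,\tau_j)\le C\sqrt\eta.\tag{10}
$$

For $k=2$, this follows from a geometric series. For $k\ge3$, split the sum at $2^j=\eta^{-1/2}$. Band $j$ is *active* at depth $s\ge1$ if $\tau_j<r_{s-1}^{k-1}$.

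Each cell $E$, with center $a_E$, carries a polynomial model $\beta_E:\mathcal A\to\ker P$ of degree at most $k-2$. At depth zero, $\beta_E=0$. At depth $s\ge1$, let $\beta^-$ be the parent's model. Put $\Gamma(a)=G(a+\beta^-(a))$, and let $\hat\Gamma$ be its Taylor polynomial of degree $k-2$ at $a_E$. Set

$$
\Delta_j\beta_E=
\begin{cases}
-\rho^{-1}(\Delta_j\hat\Gamma+\varepsilon_j),& j\text{ active},\\
\Delta_j\beta^-,&\text{otherwise},
\end{cases}\tag{11}
$$

where $\varepsilon_j$ is the following estimation error.

Let $\phi$ range over an orthonormal basis of band $j$. The coefficients of $\Delta_j\hat\Gamma$ are given by partial derivatives of order at most $k-1$ of

$$
(a,\lambda)\mapsto F(a+\beta^-(a)+\lambda\phi).
$$

This function is $C^k$ with known derivative bounds, and each value costs one rollout. A forward difference with at most $2^{k-1}$ rollouts therefore gives each coefficient to any prescribed accuracy. We choose the steps so that, on $E$, the polynomial $\varepsilon_j$ and all its derivatives are at most $\ell_jr_s^{k-1}$ in $\|\cdot\|_\infty$.

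**Lemma 4.** On a cell $E$ of depth $s\le S$, we have $\|D^i\beta_E\|_*\le1$ for $i\ge1$, and

$$
J(a+\beta_E(a))\le\psi(a)+Cr_s^k.\tag{12}
$$

*Proof.* We show by induction on $s$ that, on $E$ and for all $j$,

$$
\|\Delta_jD^i\beta_E\|_\infty\le K\rho^{-1}\ell_j\qquad(i\ge1),\tag{13}
$$

$$
\|\Delta_j(\beta_E-b)\|_\infty\le K\rho^{-1}\ell_j\max\{r_s^{k-1},\min(1,\tau_j)\}.\tag{14}
$$

By (5) and (6), the bound (13) implies $\|D^i\beta_E\|_*\le4K/(3\rho M^2)\le1$.

At depth zero, (13) is trivial, and (14) follows from (6), (8) and Lemma 1. An inactive band inherits both bounds, because the maximum in (14) equals $\min(1,\tau_j)$ at both depths $s-1$ and $s$.

Now suppose some band is active. On the parent cell, all derivatives of $a\mapsto a+\beta^-(a)$ are bounded by $2$. The chain rule and Lemma 1 give $\|D^i\Gamma\|_{\rm Lip}\le2^kk!\Lambda=K/4$ for $i<k$. Hence, on $E$,

$$
\|D^i\hat\Gamma\|_{\rm Lip}\le3K/4,\qquad \|\hat\Gamma-\Gamma\|_{\rm Lip}\le(K/4)r_s^{k-1}.
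$$

With (6) and the bound on $\varepsilon_j$, the first inequality proves (13).

Since a band is active, $\tau_0<r_{s-1}^{k-1}$. Thus $\tau_j\le2^{\gamma j}r_{s-1}^{k-1}$ for every $j$. Summing the parent's bounds (14) with the help of (6), we get

$$
\|\beta^--b\|_*\le\frac{K}{\rho M^2}\,r_{s-1}^{k-1}\sum_{j\ge0}2^{(\gamma-2)j}
\le\frac{3\cdot2^{k-1}K}{\rho M^2}\,r_s^{k-1}\le r_s^{k-1}.
$$

Consequently, $\|\hat\Gamma(a)-G(a+b(a))\|_{\rm Lip}\le(K/4+\Lambda)r_s^{k-1}$. Comparing (11) with (8) proves (14), since $K/4+\Lambda+1\le K$.

Finally, (10) and (14) give

$$
\|\beta_E-b\|_\infty\le\frac{C}{\rho M}\big(r_s^{k-1}+\sqrt\eta\big)\le\frac{C}{\rho M}\,r_s^{k/2}.
$$

Lemma 2 and (5) now yield (12). ∎

### B. Algorithm Summary

The *score* of a cell is $y_E=J(a_E+\beta_E(a_E))\ge J^*$. If $E$ has depth $s$ and contains $Pu^*$, then (4), (5) and (7) give

$$
\psi(a_E)\le J(u^*+a_E-Pu^*)\le J^*+Cr_s^2.
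$$

By (12), there is a constant $C_1\ge1$, depending only on $k,L$, such that

$$
y_E\le J^*+C_1r_s^2\qquad\text{whenever }Pu^*\in E.\tag{15}
$$

> **Algorithm 1: Cost Based Global Search**
>
> **1)** Let $\mathcal L_0$ consist of the depth zero cells that meet $\{Pu:\|u\|_{\rm Lip}\le\Lambda/\rho\}$.
>
> **2)** For $s=0,\dots,S-1$, score the cells of $\mathcal L_s$. Keep those within $C_1r_s^2$ of the best score. Let $\mathcal L_{s+1}$ consist of their children, with models given by (11).
>
> **3)** For $E\in\mathcal L_S$, estimate the Taylor polynomial of degree $k-1$ of $F(a+\beta_E(a))$ at $a_E$ by finite differences, to within $\eta$ on $E$. Call it $\hat F_E$.
>
> **4)** Minimize $\frac\rho2\|a+\beta_E(a)\|^2+\hat F_E(a)$ over $E\in\mathcal L_S$ and $a\in E$. Return $\hat u=a+\beta_E(a)$.

### C. Accuracy and Rollout Count

**Proposition 2.** Let $0<\rho,\delta\le1$ and $T\ge M$. For a suitable $S$, Algorithm 1 returns $\hat u$ with $J(\hat u)\le J^*+\delta$, using at most $e^{C/\sqrt\rho}(\delta^{-n/k}+\delta^{-1/2})$ rollouts. It is deterministic and does not use $n$.

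*Proof.* *Accuracy.* Some cell of $\mathcal L_0$ contains $Pu^*$. By (15), such a cell is never discarded, so every $\mathcal L_s$ has one.

By Lemmas 1 and 4, the $k$th derivative of $F(a+\beta_E(a))$ is bounded by $K/4$ on $E$. The objective in step 4 is therefore within $C\eta$ of $J(a+\beta_E(a))$. At $a=Pu^*$, this cost is at most $J^*+C\eta$ by (12). Hence $J(\hat u)\le J^*+C_2\eta$, where $C_2\ge1$ depends only on $k,L$. Take the least $S\ge0$ with $C_2\eta\le\delta$. Then $\eta\ge c\delta$.

*Number of cells.* For $\mathcal L_0$, apply Lemma 3 with $\xi_i=(z_{t_i},u_{t_i}/M)$, $u_T=u_{T-1}$ and $\omega_i=1$. Its hypothesis holds because a control with $\|u\|_{\rm Lip}\le\Lambda/\rho$ varies by at most $2\Lambda M$ over a block, which has duration at most $2/M$. Also $N_0\le(CM)^m$. Thus $|\mathcal L_0|\le C^M$.

A cell kept at depth $s$ has $y_E\le J^*+2C_1r_s^2$, and the control that was scored projects to $a_E$. Proposition 1 therefore gives $|\mathcal L_s|\le C^Mr_s^{-n}$ for every $s$.

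*Number of rollouts.* Scoring and step 3 use at most $CM^{k-1}$ rollouts per cell, and hence at most $C^M\eta^{-n/k}$ in total.

An update at depth $s+1$ uses no rollouts unless $\tau_0<r_s^{k-1}$. In that case, the active bands have total dimension at most $CM(r_s^{k-1}/\tau_0)^{1/\gamma}$, and each basis direction requires at most $CM^{k-2}$ rollouts. All updates together use at most

$$
C^M\sum_{s\ge0:\;r_s^{k-1}>\tau_0}r_s^{-n}\Big(\frac{r_s^{k-1}}{\tau_0}\Big)^{1/\gamma}
\le C^M\Big(\tau_0^{-1/\gamma}+\tau_0^{-n/(k-1)}\Big).
$$

The inequality holds because the series is geometric with ratio $2^{n-(k-1)/\gamma}\ne1$.

For $k=2$, the last bracket equals $\eta^{-2/3}+\eta^{-n/2}\le2\eta^{-n/2}$. For $k\ge3$, it equals $\eta^{-1/2}+\eta^{-n\gamma/(2k-2)}$. This is at most $\eta^{-1/2}+\eta^{-n/k}$, because $\gamma<4/3\le2(k-1)/k$. Since $M\le C/\sqrt\rho$, the result follows. ∎

**Remark 2 (Use in D2C).** The comparison of expected costs in [1, Proposition 2] uses global optimality only to compare two nominal costs. A $\delta$-optimal plan adds $\delta$ to that comparison. At noise level $\epsilon$, the appropriate accuracy is thus $\delta=\epsilon^2$, which takes $O(\epsilon^{-2n/k}+\epsilon^{-1})$ rollouts for fixed $\rho$.

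## V. LOWER BOUNDS

### A. Hard Tasks

**Proposition 3.** If $0<\rho,\delta\le c$ and $T\ge C(\rho^{-1/2}+\delta^{-1/2})$, then

$$
N\ge c\big(\delta^{-n/k}+\delta^{-1/2}+e^{c/\sqrt\rho}\big).
$$

*Proof.* We give a random task for each term. By averaging over the algorithm's random seed, it suffices to consider deterministic algorithms that succeed on this task with probability at least $2/3$. In all three tasks, $x_0=0$ and $l_t=0$. Superscripts denote coordinates, and $\mathbf e_i$ denotes a coordinate vector.

Two of the tasks use the following observation. Suppose $J^*<-\delta$ always, and there is a fixed function $J_0\ge0$ with $\Pr[J(u)\ne J_0(u)]\le\pi$ for every fixed $u$. Run the algorithm with answers from $J_0$. With probability at least $1-(N+1)\pi$, the functions $J$ and $J_0$ agree at all its queries and at its output. The run on $J$ is then identical and fails. Hence

$$
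N+1\ge\frac{2}{3\pi}.\tag{16}
$$

*a) Hidden target.* Let $f_t(x)=Ax$, where $A\mathbf e_i=\mathbf e_{i+1}$ for $i<n$ and $A\mathbf e_n=0$. Let $B_t=\mathbf e_1\mathbf e_1'$. The least value of $\|u\|^2$ that reaches $x_T=y$ is $y'W^{-1}y$, where

$$
W=h\sum_{t<T}v_tv_t',\qquad v_t=(I+hA)^t\mathbf e_1.
$$

This Gramian is positive definite for $T\ge n$. As $T\to\infty$, it converges to the Gram matrix of $1,s,\dots,s^{n-1}/(n-1)!$ on $[0,1]$. So $|W^{-1}|\le C$.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$. Put

$$
g(x)=-\frac\rho2\chi(x)\,x'W^{-1}x-2\delta\,\chi\Big(\frac{x-y}{r}\Big),\qquad r=(C\delta)^{1/k}.
$$

For large $C$ and small $\rho,\delta$, the task is admissible. Draw $y$ uniformly from at least $cr^{-n}$ points of the ball $|y|\le1/2$, spaced at least $2r$ apart.

Let $J_0$ be the cost without the second term of $g$. It is nonnegative, and it vanishes at the minimum energy control reaching $y$. Thus $J^*\le-2\delta$. A fixed control ends in at most one of the possible bumps, so $\pi\le Cr^n$. By (16), $N\ge c\delta^{-n/k}$.

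The other two tasks use tent functions. For an integer $1\le d\le T/2$, let $w=\lfloor T/(2d)\rfloor\ge T/(4d)$, and put

$$
\varphi_i(t)=\max\Big\{0,\,1-\frac{|t-(2i-1)w|}{w}\Big\},\qquad \varphi_\sigma=\sum_{i=1}^d\sigma_i\varphi_i,\quad\sigma\in[-1,1]^d.
$$

The tents have disjoint supports, and

$$
h\sum_t\varphi_i(t)\le\frac1{2d},\qquad \|\varphi_i\|^2\ge\frac1{6d},\qquad |\varphi_\sigma(t+1)-\varphi_\sigma(t)|\le4dh.\tag{17}
$$

*b) Unknown actuator gain.* Draw $\sigma$ uniformly from $[-1,1]^d$. Let $f_t=0$, $g(x)=x^{(1)}$ and $B_t=\varphi_\sigma(t)\mathbf e_1\mathbf e_1'/(4d)$. This is admissible by (17), and each rollout reveals one linear functional of $\sigma$.

Let $\hat\sigma$ be the coefficients of the orthogonal projection of $-4d\rho\,\hat u^{(1)}$ onto the span of the tents. Completing the square gives

$$
J(\hat u)-J^*\ge\frac{\|4d\rho\,\hat u^{(1)}+\varphi_\sigma\|^2}{32\rho d^2}\ge\frac{|\hat\sigma-\sigma|^2}{192\,d^3}.
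$$

Suppose $N\le d/2$. Extend the algorithm arbitrarily to all sequences of answers, and first let $\sigma$ be standard Gaussian instead. Given the answers, its component orthogonal to the queried functionals remains standard Gaussian, in dimension at least $d'=\lceil d/2\rceil$. Bounding a Gaussian density on $\mathbb R^{d'}$ by its maximum gives

$$
\Pr\big[|\hat\sigma-\sigma|\le\sqrt d/100\big]\le\Big(\frac{e\,d}{10^4d'}\Big)^{d'/2}\le0.03^{d/2}.
$$

The uniform density on the cube is at most $3^d$ times the Gaussian density. Under the uniform law, this probability is therefore at most $0.27^{d/2}<2/3$.

For $d=\lfloor\delta^{-1/2}/1400\rfloor$, success requires $|\hat\sigma-\sigma|\le\sqrt d/100$. Hence $N>d/2\ge c\delta^{-1/2}$.

*c) Combination lock.* Draw $\sigma$ uniformly from $\{-1,1\}^d$, and let

$$
B_t=\mathbf e_1\mathbf e_1',\qquad f_t(x)=\varphi_\sigma(t)\sin(x^{(1)})\,\mathbf e_2.
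$$

Let $g$ be a smooth function of $x^{(2)}$, equal to zero for $x^{(2)}\le1/16$ and to $-c_0$ for $x^{(2)}\ge1/8$. Choose $c_0>0$ small enough for admissibility, and put $d=\lfloor\sqrt{c_0/(16\rho)}\rfloor$.

By (17), a control with $\|u\|_\infty\le4d$ makes $x_t^{(1)}=\varphi_\sigma(t)$. It gives $x_T^{(2)}\ge\sin(1)\|\varphi_\sigma\|^2\ge1/8$. Thus

$$
J^*\le8\rho d^2-c_0\le-c_0/2<-\delta.
$$

For a fixed control, $x^{(1)}$ does not depend on $\sigma$. So $x_T^{(2)}=\sum_i\sigma_i\theta_i$, with fixed numbers $|\theta_i|\le1/(2d)$. Hoeffding's inequality gives

$$
\Pr\big[x_T^{(2)}>1/16\big]\le\exp\Big(-\frac{(1/16)^2}{2\cdot 1/(4d)}\Big)=e^{-d/128}.
$$

Applying (16) with $J_0=\frac\rho2\|u\|^2$ gives $N\ge e^{c/\sqrt\rho}$ for small $\rho$. Averaging the three lower bounds completes the proof. ∎

Propositions 2 and 3 together prove (1).

### B. Comparison with State Measurements

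**Accuracy:** In task a), the dynamics are linear and the same for every target. Its lower bound therefore holds even if the model is known and all states are measured. For $k\le2n$, total costs already achieve this rate. Tasks a) and b) also have time invariant drift and state cost, so the rate in $\delta$ remains sharp under that restriction, as in [1].

**Control weight:** Here measurements change the answer, as a standard forward dynamic program shows.

**Proposition 4.** If rollouts also report the states and stage costs, then $(\rho\delta)^{-C}$ rollouts suffice for $0<\rho,\delta\le1/2$.

*Proof.* Divide time evenly into $d=\lceil C/(\rho\delta)\rceil$ blocks, dropping empty ones. Let $U$ be a $c\delta$-net of the ball of radius $\Lambda/\rho$ in $\mathbb R^m$, with $|U|\le(C/(\rho\delta))^m$. By (4) and the Lipschitz bound on $u^*$, some blockwise constant control with values in $U$ is $\delta/2$-optimal.

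Starting from the empty prefix, extend each stored prefix by each element of $U$ for one block, using one rollout per extension. Partition the state space into cubes of diameter $\delta/(2d\Lambda)$, and store the cheapest prefix ending in each cube. At the end, return the stored control of least total cost.

The cost of any fixed continuation is $\Lambda$-Lipschitz in its starting state, by the costate bound. Each block therefore loses at most $\delta/(2d)$. The states reached at a given time lie in a ball of radius $C/\rho$. Hence at most $d\,|U|\,(Cd/(\rho\delta))^n\le(\rho\delta)^{-C}$ rollouts are used. ∎

## VI. CONCLUSIONS

We determined the rollout complexity of the global open loop problem that underlies D2C. Its exponent is $\max(n/k,1/2)$, and refining the time grid does not increase it. The curse of dimensionality thus survives decoupling, but in the state dimension. Using only total costs can be exponentially expensive when control is cheap, even with two states and one input.

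The bounds are sharp in $\delta$ and $\rho$ separately, while the gap between the sum and the product in (1) remains. The constants are large and grow rapidly with $L$, so Algorithm 1 is not proposed as a practical solver. The combination lock uses a time varying drift. Noisy costs and state dependent input matrices, such as those of the swimmers in [1], are not covered.

## REFERENCES

[1] R. Wang, K. Parunandi, D. Yu, D. Kalathil, and S. Chakravorty, "Decoupled data based approach for learning to control nonlinear dynamical systems," arXiv:1904.08361, 2019.

[2] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[3] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

[4] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

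[5] A. Groudiev, F. Schramm, É. Berthier, J. Carpentier, and F. Dümbgen, "Sampling-based global optimal control and estimation via semidefinite programming," arXiv:2507.17572, 2025.

[6] A. Beaudin, Y. Sonmez, H. Krasowski, and M. Arcak, "Reducing the sample complexity of sampling-based control via horizon splitting," arXiv:2612.09522, 2026.

[7] B. Houska and B. Chachuat, "Global optimization in Hilbert space," *Math. Program.*, vol. 173, pp. 221–249, 2019.

[8] M. Akian, S. Gaubert, and S. Liu, "An adaptive multi-level max-plus method for deterministic optimal control problems," arXiv:2304.10342, 2023.

[9] I. Yegorov and P. M. Dower, "Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton–Jacobi equations," *Appl. Math. Optim.*, vol. 83, 2021.

[10] H. Amann and E. Zehnder, "Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 7, 1980.

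[11] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," in *Proc. NIPS*, 2011.

[12] S. Heinrich, "Multilevel Monte Carlo methods," in *Large-Scale Scientific Computing*, 2001.

[13] S. Heinrich, "Lower bounds for the complexity of Monte Carlo function approximation," *J. Complexity*, vol. 8, 1992.

[14] A. Krishnamurthy, A. Agarwal, and J. Langford, "PAC reinforcement learning with rich observations," in *Proc. NIPS*, 2016.

## APPENDIX

### A. Proof of Lemma 1

Write

$$
x_t=x_0+h\sum_{s<t}f_s(x_s)+h\sum_{s<t}B_su_s.
$$

The last sum is linear in $u$. By summation by parts, its norm is at most $2L\|u\|_*$. The discrete Gronwall inequality gives $|Dx_t|\le2Le^L$.

For $2\le i\le k$, differentiation gives

$$
D^ix_t=h\sum_{s<t}\big(Df_s(x_s)D^ix_s+Z_{i,s}\big).
$$

Here $Z_{i,s}$ is a sum of at most $i!$ terms. Each is a derivative of $f_s$ of order between $2$ and $i$, applied to derivatives of $x_s$ of orders between $1$ and $i-1$. Induction and Gronwall's inequality bound $|D^ix_t|$ in terms of $k,L$.

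Next, (3) gives $|p_t|\le2Le^L$ along any trajectory. Differentiate (3) $i$ times, for $1\le i\le k-1$. The result is the same backward linear recursion for $D^ip_t$. Its terminal value and forcing involve only derivatives of $f_t,l_t,g$ of orders $1$ to $i+1$, derivatives of $x$, and lower order derivatives of $p$, including $p$ itself. Induction and Gronwall's inequality bound $D^ip_t$, and the recursion then bounds $D^i(p_{t+1}-p_t)/h$ for $0\le i<k$.

Since $G_t=B_t'p_{t+1}$ and $|B_{t+1}-B_t|\le Lh$, the bounds on $\|D^iG\|_{\rm Lip}$ follow. Those on $D^iF$ follow from $DF(u)v=\langle G(u),v\rangle$ and (2). Only operator norms were used, so $\Lambda$ does not depend on $n$ or $m$. ∎

### B. Proof of Lemma 3

Assign to each member the integers $\nu_i=\lceil\omega_i\rceil$. Their sum is at most $(H+1)M$, so there are at most $2^{(H+2)M}$ possible vectors $\nu$.

Fix $\nu$ and the cube containing $\xi_i$. The possible points $\xi_{i+1}$ then form a set of diameter at most $H(\sqrt d+2\nu_i)$. This set meets at most $C(H,d)(1+\nu_i)^d\le C(H,d)e^{d\nu_i}$ unit cubes. Multiplying over $i$ gives at most $N_0\,C(H,d)^Me^{d(H+1)M}$ itineraries for this $\nu$. Summing over $\nu$ and enlarging $C(H,d)$ proves the lemma. ∎
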